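\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\bG{\bar{G}}
\def\bg{\bar{g}}
\def\bH{\bar{H}}
\def\bh{\bar{h}}
\def\bO{\bar{\Omega}}
\def\Oi{\Omega_\infty}
\def\cO{\check{\Omega}_\infty}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\im}{im}

\title{\LARGE \bf A short proof of the N-step condition\\ for control invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For discrete-time linear systems with polyhedral constraints, Fiacchini and Alamir gave a linear program whose feasibility makes the convex hull of the first $N$ backward reachable sets of a polyhedron control invariant. We prove this theorem by one substitution and one use of convexity. Their second theorem, for constraint sets containing the origin, identifies the hull with a lifted set for every state matrix $A$. We show by a counterexample that it is false in this generality, and replace its long proof by a few lines showing that the lifted set is the hull plus $\ker A^N$. The identity holds for all data exactly when $\ker A^2=\ker A$ or $A^2=0$. Under the same assumption on the origin, the linear constraints used in their method describe the closure of the hull for every $A$, and this closure is control invariant when the linear program is feasible.
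\end{abstract}

\section{Introduction}

A set is control invariant if an admissible input can hold the state in it forever. Such sets certify that constraints can be met, and they serve as terminal sets in predictive control \cite{Mayne,Blanchini}. The classical way to obtain them is to iterate the one-step backward operator \cite{Bertsekas}. Each iteration requires the projection of a polyhedron, which confines the method to small dimensions.

Fiacchini and Alamir \cite{FA17} avoid the projections by working with the convex hull $\Oi$ of the first $N$ backward reachable sets of a polyhedron $\Omega$. Their method rests on two theorems. The first, \cite[Th.~1]{FA17}, says that $\Oi$ is control invariant if a certain linear program (LP) is feasible. Its proof uses the Farkas lemma, a proposition on Minkowski sums, inverses of possibly singular lifted maps, and a convex combination of inputs. The second, \cite[Th.~4]{FA17}, says that $\Oi$ equals a lifted set $\cO$ even if the state matrix $A$ is singular, so that membership can be tested by an LP. Its proof uses lineality spaces, several lemmas, and a chain of twelve set identities. The later version \cite{FA18} shortens the first proof, keeping the Farkas lemma and the inverse maps, and treats the representation only for nonsingular $A$ and bounded sets.

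The closest subsequent work is \cite{ST}. There a general LP criterion for polytope containment is derived by duality, and its certificate is then interpreted as an affine map between polytopes. Linear programs for recurrent sets under affine feedback are used in \cite{WO}. Convex hulls of projected invariant sets appear in \cite{Liu}, with a lifted description under a boundedness assumption. Such descriptions go back to Balas \cite{Balas}, who showed that they give the closed convex hull of a union of polyhedra; see also \cite[Sec.~19]{Rockafellar}.

In this paper we argue directly from the definitions. Theorem~\ref{th:inv} is the first theorem of \cite{FA17} at full strength, and its proof cites no other result. It starts from the interpretation of the certificate as a map, for which credit is due to \cite{ST}. The second theorem cannot be proved as stated, since Section~\ref{sec:ex} contains a counterexample. When $\Omega$ and the input set contain the origin, we prove instead that $\cO=\Oi\oplus\ker A^N$, and we determine the matrices $A$ for which the original statement is true. Theorem~\ref{th:lin} then shows that, under the same assumption, the set tested by the LP is the closure of $\Oi$ and inherits its invariance. The closure statement is an instance of Balas' theorem, of which we include a short direct proof.

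\paragraph*{Notations}
We write $\N_N=\{1,\dots,N\}$ and $\Delta=\{\lambda\in\R^N:\lambda\ge0,\ \sum_k\lambda_k=1\}$. Inequalities are entrywise, and $(a,b)$ is the column obtained by stacking $a$ and $b$. The symbols $\oplus$, $\co$ and $\cl$ stand for Minkowski sum, convex hull and closure. The preimage $\{x:A^kx\in C\}$ is denoted $A^{-k}C$, whether or not $A$ is invertible. Polyhedra may be unbounded.

\section{Problem formulation and preliminary results}

Consider the system $x^+=Ax+Bu$, with $x\in\R^n$ and $u\in U$, a horizon $N\ge1$, and the polyhedra
\[
\Omega=\{x\in\R^n:Hx\le h\},\quad U=\{u\in\R^m:Gu\le g\}.
\]
State constraints are added in Section~\ref{sec:state}. Let
\[
Q(C)=\{x:\ Ax+Bu\in C\ \text{for some } u\in U\}.
\]
By definition, $C$ is control invariant if $C\subseteq Q(C)$. The operator $Q$ preserves inclusions. It also preserves convexity, since $Q(C)$ is the projection of $\{(x,u):u\in U,\ Ax+Bu\in C\}$.

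Put $\Omega_0=\Omega$, $\Omega_k=Q(\Omega_{k-1})$, and
\[
\Oi=\co(\Omega_1\cup\dots\cup\Omega_N).
\]
Unrolling the recursion, $x\in\Omega_k$ if and only if
\[
A^kx+Bu_1+ABu_2+\dots+A^{k-1}Bu_k\in\Omega
\]
for some $u_1,\dots,u_k\in U$, where $u_k$ is applied first. Collecting these inputs in $v\in\R^{km}$ gives
\begin{equation}\label{eq:Ok}
\Omega_k=\{x:\ \bG_k(x,v)\le\bg_k\ \text{for some } v\},
\end{equation}
where
\[
\bG_k=\begin{bmatrix}
HA^k&HB&\cdots&HA^{k-1}B\\
0&G&&0\\
\vdots&&\ddots&\\
0&0&&G
\end{bmatrix},\quad
\bg_k=\begin{bmatrix}h\\ g\\ \vdots\\ g\end{bmatrix}.
\]

One outside fact is needed, and only from Section~\ref{sec:lin} on: a linear image of a polyhedron is a polyhedron, and hence closed \cite[Th.~19.3]{Rockafellar}. In particular, $Q$ maps polyhedra to polyhedra.

\section{N-step condition for control invariance}

As in \cite{FA17}, let $\bH$ be block diagonal, with first block $H$ followed by $N$ blocks $[I\ \ {-I}]^T$ of size $2m\times m$, and let $\bh=(h,0)$. Thus $\bH(x,v)\le\bh$ means that $x\in\Omega$ and $v=0$.

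\begin{theorem}\label{th:inv}
Suppose that there are matrices $T\ge0$ and $M\in\R^{(n+Nm)\times(n+Nm)}$ such that
\begin{equation}\label{eq:LP}
T\bH=\bG_NM,\quad T\bh\le\bg_N,\quad [I\ \ 0]M=[I\ \ 0],
\end{equation}
where $I$ has order $n$. Then $\Oi$ is control invariant.
\end{theorem}

\begin{proof}
Let $x\in\Omega$. By the last condition in \eqref{eq:LP}, $M(x,0)=(x,v)$ for some $v$, and
\[
\bG_N(x,v)=T\bH(x,0)\le T\bh\le\bg_N .
\]
Hence $\Omega_0\subseteq\Omega_N\subseteq\Oi$. For every $k\in\N_N$ we therefore have $\Omega_k=Q(\Omega_{k-1})\subseteq Q(\Oi)$. Since $Q(\Oi)$ is convex, it contains $\Oi$.
\end{proof}

The hypotheses $0\in\Omega$ and $0\in U$ of \cite[Th.~1]{FA17} were not used. The proof applies unchanged to the smaller LP of \cite[Th.~1]{FA18}, where $\bH=[H\ \ 0]$ and $\bh=h$. It also covers the scaled LP \cite[(22)]{FA17}, in which $g$ is replaced by $\beta g$: for $\beta>0$, dividing the second condition by $\beta$ gives \eqref{eq:LP} for $\beta^{-1}\Omega$.

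\begin{remark}
The constraint $T\ge0$ is implicit in \cite[Th.~1]{FA17}, where it comes from the Farkas lemma. It cannot be dropped. Take $n=m=N=1$, $A=2$, $B=0$, $H=(1,-1)$, $h=(1,1)$, $g\ge0$ and $M=\mathrm{diag}(1,0)$. The matrix $T$ with upper left block $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ and zeros elsewhere satisfies \eqref{eq:LP}, but $\Oi=[-1/2,1/2]$ is not invariant.
\end{remark}

\section{Control invariant set and state constraints}

From now on $0\in\Omega$ and $0\in U$, that is, $\bg_k\ge0$. The sets $\Omega_k$ are then nonempty and convex, so $\Oi$ consists of the sums $\sum_k\lambda_ky_k$ with $\lambda\in\Delta$ and $y_k\in\Omega_k$. The scaling factor $\alpha$ of \cite{FA17} is absorbed in $\Omega$.

\subsection{Invariant for singular and nonsingular $A$}

Let $\bO_k=\Omega\oplus\bigoplus_{i=0}^{k-1}(-A^iBU)$, so that $\Omega_k=A^{-k}\bO_k$. The lifted set of \cite[Th.~4]{FA17} is
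\begin{equation}\label{eq:check}
\cO=\Big\{\sum_{k=1}^Nz_k:\ A^kz_k\in\lambda_k\bO_k\ \ \forall k\in\N_N,\ \ \lambda\in\Delta\Big\},
\end{equation}
and that theorem asserts that $\cO=\Oi$. The correct relation is the following.

\begin{theorem}\label{th:ker}
Let $0\in\Omega$ and $0\in U$. Then
\begin{equation}\label{eq:ker}
\cO=\Oi\oplus\ker A^N .
\end{equation}
In particular, $\cO=\Oi$ if $\ker A^2=\ker A$, or if $A^2=0$, or if $\Oi$ is closed.
\end{theorem}

\begin{proof}
In \eqref{eq:check}, a term with $\lambda_k>0$ lies in $\lambda_k\Omega_k$, so these terms add up to a point of $\Oi$. The other terms lie in $\ker A^k\subseteq\ker A^N$. Conversely, a point $\sum_k\lambda_ky_k$ of $\Oi$ satisfies \eqref{eq:check} with $z_k=\lambda_ky_k$, and any element of $\ker A^N$ can be added to $z_N$. This proves \eqref{eq:ker}.

Translations along $\ker A$ preserve $\Omega_1,\dots,\Omega_N$, and hence $\Oi$. This gives $\cO=\Oi$ when $\ker A^N=\ker A$, which holds if $\ker A^2=\ker A$ or $N=1$. If $A^2=0$ and $N\ge2$, then $\Omega_2=\R^n$ and both sets are $\R^n$. Finally, $\ker A^N\subseteq\Omega_N$. So for $x\in\Oi$, $d\in\ker A^N$ and $0<\varepsilon<1$, the point $(1-\varepsilon)x+\varepsilon(d/\varepsilon)$ is in $\Oi$. It tends to $x+d$ as $\varepsilon\to0$, which settles the closed case.
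\end{proof}

The condition $\ker A^2=\ker A$ holds for every nonsingular matrix, and also for the singular matrix in the numerical examples of \cite{FA17}. No further matrices can be admitted without restricting the other data.

\begin{proposition}\label{prop:sharp}
If $\ker A^2\ne\ker A$ and $A^2\ne0$, then $\cO\ne\Oi$ for $N=2$, $U=\{0\}$ and some segment $\Omega$ containing the origin.
\end{proposition}

\begin{proof}
The subspaces $\ker A^2$ and $A^{-1}(\im A^2)$ are both proper, the latter because $A^2$ has smaller rank than $A$. Choose $q$ outside their union, and let $\Omega=[0,Aq]$. Then $\Omega_1=[0,q]\oplus\ker A$ and $\Omega_2=\ker A^2$. Take $d\in\ker A^2\setminus\ker A$. By \eqref{eq:ker}, $q+d\in\cO$. If $q+d$ were in $\Oi$, we would have
\[
q+d=s(tq+e)+(1-s)d'
\]
with $s,t\in[0,1]$, $e\in\ker A$ and $d'\in\ker A^2$. Applying $A^2$ gives $s=t=1$. Then $d=e\in\ker A$, a contradiction.
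\end{proof}

\subsection{Description by linear constraints}\label{sec:lin}

The set on which the computations of \cite{FA17} are performed, see \cite[(24)]{FA17}, is
\begin{equation}\label{eq:P}
P=\Big\{\sum_{k=1}^Nz_k:\ \bG_k(z_k,v_k)\le\lambda_k\bg_k\ \ \forall k\in\N_N,\ \ \lambda\in\Delta\Big\}.
\end{equation}
The constraints are linear in the variables $z_k,v_k,\lambda_k$, so $P$ is a polyhedron.

\begin{theorem}\label{th:lin}
Let $0\in\Omega$ and $0\in U$. Then, for every $A$:
\begin{enumerate}
\item[(i)] $\theta P\subseteq\Oi\subseteq P$ for $0\le\theta<1$, and $P=\cl\Oi$;
\item[(ii)] if $\Omega$ and $U$ are bounded, then $P=\cO$;
\item[(iii)] if \eqref{eq:LP} holds with $T\ge0$, then $P$ and $\cO$ are control invariant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Multiplying the inequalities in \eqref{eq:Ok} by $\lambda_k$ gives $\Oi\subseteq P$. Now let $x=\sum_kz_k$ be as in \eqref{eq:P}. The weights $\mu_k=\theta\lambda_k+(1-\theta)/N$ are positive and sum to one. Since $\bg_k\ge0$,
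\[
\bG_k(\theta z_k,\theta v_k)\le\theta\lambda_k\bg_k\le\mu_k\bg_k .
\]
Thus $\theta z_k\in\mu_k\Omega_k$ for all $k$, and $\theta x\in\Oi$. As $P$ is closed, letting $\theta\to1$ gives $P=\cl\Oi$.

(ii) For $\lambda_k>0$, the conditions on $z_k$ in \eqref{eq:check} and \eqref{eq:P} both mean $z_k\in\lambda_k\Omega_k$. For $\lambda_k=0$, both mean $A^kz_k=0$. Indeed, by boundedness, $Gu\le0$ forces $u=0$ and $Hy\le0$ forces $y=0$.

(iii) The polyhedron $Q(P)$ is closed, and $Q(P)\supseteq Q(\Oi)\supseteq\Oi$ by Theorem~\ref{th:inv}. Hence $Q(P)\supseteq P$. For $\cO$, use \eqref{eq:ker}: an admissible input that keeps $x$ in $\Oi$ keeps $x+d$ in $\cO$ for every $d\in\ker A^N$, because $Ad\in\ker A^N$.
\end{proof}

So the set used by the method of \cite{FA17} is control invariant even when it differs from $\Oi$.

\subsection{State constraints}\label{sec:state}

Let $X=\{x:Fx\le f\}$ contain the origin. Define $\Omega_k$ and $\Oi$ as before, with $Q(C)$ replaced by $X\cap Q(C)$. Then \eqref{eq:Ok} remains valid once the rows
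\[
F\Big(A^jx+\sum_{i=0}^{j-1}A^iBu_{k-j+i+1}\Big)\le f,\quad 0\le j<k,
\]
are appended to $\bG_k$ and $\bg_k$. Use these larger matrices in \eqref{eq:LP} and \eqref{eq:P}.

\begin{corollary}
Let $\Omega$, $U$ and $X$ contain the origin. With the definitions above, $P=\cl\Oi$. If \eqref{eq:LP} holds with $T\ge0$, then $\Oi$ and $P$ are control invariant subsets of $X$. If $X$ is bounded, or if $A$ is nonsingular and $\Omega$ and $U$ are bounded, then $P=\Oi$.
\end{corollary}

\begin{proof}
The new operator preserves inclusions, convexity and polyhedrality, and still $\bg_k\ge0$. Together with \eqref{eq:Ok}, this is all that was used for Theorem~\ref{th:inv}, for Theorem~\ref{th:lin}(i), and for the invariance of $P$.

For the last claim, suppose that $\lambda_k=0$ in \eqref{eq:P}. If $X$ is bounded, the row with $j=0$ reads $Fz_k\le0$ and gives $z_k=0$. In the other case $A^kz_k=0$, as in Theorem~\ref{th:lin}(ii), and again $z_k=0$. The remaining terms lie in $\lambda_k\Omega_k$, so $P\subseteq\Oi$.
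\end{proof}

This corresponds to \cite[Ths.~2 and 3]{FA18}, and shows that the nonsingularity assumed there is unnecessary when $X$ is bounded.

\section{Numerical example}\label{sec:ex}

The sets in Proposition~\ref{prop:sharp} are degenerate. We now show that \cite[Th.~4]{FA17} also fails for a controllable system, with boxes containing the origin in their interiors, a feasible LP, and optimal scaling. Take $X=\R^3$, $N=2$, $\Omega=[-1,5]^3$, $U=[-5,5]^2$ and
\[
A=\begin{bmatrix}0&1&0\\0&0&0\\0&0&-2\end{bmatrix},\quad
B=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix}.
\]
The boxes are described by $H=[I\ \ {-I}]^T$ and $G=[I\ \ {-I}]^T$, of the appropriate sizes.

The inputs $u_2=(0,x_3)$ and then $u_1=(0,-x_3)$ take $x$ to $(0,0,x_3)$. Let $M$ send $(x,v)$ to $(x,u_1,u_2)$. Every row of $\bG_2M$ is then zero or the functional $\pm x_3$. Let the corresponding row of $T$ be zero, or select from $\bH$ the inequality $x_3\le5$ or $-x_3\le1$, respectively. Then $T\ge0$ and \eqref{eq:LP} holds.

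No larger multiple $\alpha\Omega$ satisfies the two-step condition. Indeed, reaching $\alpha\Omega$ in two steps from $x_3=5\alpha$ requires $20\alpha-15\le5\alpha$, that is, $\alpha\le1$.

Direct computation gives
\[
\Omega_1=\R\times[-1,5]\times[-5,3],\qquad \Omega_2=\R^2\times[-4,5].
\]
A convex combination of points of these sets has $x_3=-5$ only if all its weight is on $\Omega_1$. Therefore
\[
\Oi=\big(\R^2\times(-5,5]\big)\cup\big(\R\times[-1,5]\times\{-5\}\big).
\]
Since $\ker A^2=\R^2\times\{0\}$, Theorems~\ref{th:ker} and~\ref{th:lin} give
\[
\cO=P=\R^2\times[-5,5].
\]
The point $(0,6,-5)$ belongs to $\cO$ but not to $\Oi$.

The faulty step in \cite{FA17} is its Lemma~4, which claims that $C\oplus S=C$ whenever a convex set $C$ contains a subspace $S$. This is true for closed $C$, but fails here for $C=\Oi$ and $S=\ker A^2$.

\section{Conclusions}

The LP condition of \cite{FA17} implies control invariance for two elementary reasons: its certificate supplies inputs that return the state to $\Omega$, and the backward operator preserves convexity. When the constraint sets contain the origin, the accompanying linear constraints describe the closure of the invariant hull. The hull can fail to be closed for singular $A$, but its closure is invariant whenever the LP is feasible, so the use of those constraints in computations remains justified.

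\begin{thebibliography}{10}

\bibitem{Balas}
E.~Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Applied Mathematics}, 89:3--44, 1998.

\bibitem{Bertsekas}
D.~P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. \emph{IEEE Transactions on Automatic Control}, 17:604--613, 1972.

\bibitem{Blanchini}
F.~Blanchini and S.~Miani. \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.

\bibitem{FA17}
M.~Fiacchini and M.~Alamir. Computing control invariant sets is easy. arXiv:1708.04797, 2017.

\bibitem{FA18}
M.~Fiacchini and M.~Alamir. Computing control invariant sets in high dimension is easy. arXiv:1810.10372, 2018.

\bibitem{Liu}
Z.~Liu, T.~Anevlavis, N.~Ozay, and P.~Tabuada. Automaton-based implicit controlled invariant set computation for discrete-time linear systems. arXiv:2109.12378, 2021.

\bibitem{Mayne}
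D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert. Constrained model predictive control: stability and optimality. \emph{Automatica}, 36:789--814, 2000.

\bibitem{Rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{ST}
S.~Sadraddini and R.~Tedrake. Linear encodings for polytope containment problems. In \emph{58th IEEE Conference on Decision and Control}, pages 4367--4372, 2019. arXiv:1903.05214.

\bibitem{WO}
A.~Wintenberg and N.~Ozay. Implicit invariant sets for high-dimensional switched affine systems. In \emph{59th IEEE Conference on Decision and Control}, pages 3291--3297, 2020.

\end{thebibliography}

\end{document}
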